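\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\rT{{\rm T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\V{\mathbb{V}}
\def\D{\mathbb{D}}
\def\N{\mathcal{N}}
\def\Id{{\rm Id}}
\def\dd{\,{\rm d}}
\def\eps{\varepsilon}

\title{Efficiency bounds and a critical weight\\ in the problem of sensitive estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimation problems in which an error is weighted according to the value that is declared. The weighted risk is the risk among the reports that survive when reports are selected by their value, so the selection depends on the estimator itself. For a Gaussian observation with information matrix $I$ and a Gaussian weight with curvature $A$ we find the exact minimax weighted risk. If $A\le I/4$, the weight at most doubles the variance. Otherwise no estimator has bounded weighted variance.

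Then we obtain the efficiency bound in an arbitrary regular parametric model. The Rao-Cram\'er inequality is replaced by the sharp Riccati inequality $\Sigma\ge I^{-1}+\Sigma A\Sigma$. In contrast with H\'ajek's convolution theorem, every regular estimator is asymptotically Gaussian.

In the last part we find, for one-parameter exponential families, the exact intensity of the weight up to which consistent estimation is possible. The estimator is built from a travelling wave equation. For a coin with $0.1\le p\le0.9$ and the weight $(t(1-t))^{\kappa n/2}$ the threshold is $\kappa=1/4$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be independent binary trials with an unknown probability of success $p$. Let $\gamma\in(0,1)$ be a value that matters more than the others, such as $\gamma=1/2$ for a coin. Kelbert and Mozgunov \cite{KM} pointed out that a wrong answer close to $\gamma$ should then cost more than an equally wrong answer elsewhere. They described this problem of \emph{sensitive estimation} by weight functions, in the sense of \cite{BG}, of the form
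\begin{equation}
\phi_n(t)=t^{\gamma s_n}(1-t)^{(1-\gamma)s_n},\qquad 0\le t\le1,
\label{coinweight}
\end{equation}
normalized to have expectation one. For the random variable (RV) that has the posterior distribution after $\alpha n$ successes, and for $s_n=1,\sqrt n,n$, their weighted Rao-Cram\'er inequality bounds the weighted variance from below, with the respective leading terms
\begin{equation}
\frac{\alpha(1-\alpha)}{n},\qquad \frac{\alpha(1-\alpha)+(\alpha-\gamma)^2}{n},\qquad \frac{(\alpha-\gamma)^2}{4}.
\label{three}
\end{equation}
These bounds are computed from the distribution of one particular RV. They leave open how small the weighted error can be when the estimator may be chosen freely. This is the question that we answer.

Consider a family $\P_\theta$, $\theta\in\R^d$, a weight $\phi\ge0$ and an estimator $T$, which may be randomized. The weighted expectation and the weighted variance are
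\begin{equation}
\E^\phi_\theta[g]=\frac{\E_\theta[\phi(T)g]}{\E_\theta\phi(T)},\qquad
\V^\phi_\theta(T)=\E^\phi_\theta\left[(T-\theta)(T-\theta)^\rT\right].
\label{def}
\end{equation}
Only estimators with $0<\E_\theta\phi(T)<\infty$ are considered, and $\P^\phi_\theta$ denotes the corresponding probability. If a report $t$ is published, or acted upon, with probability proportional to $\phi(t)$, then $\P^\phi_\theta$ is the distribution given that the report was selected.

When the weight is a fixed function of the data, the weighted distributions \cite{Rao} form an ordinary statistical model and the classical theory applies to it. The weighted inequalities of \cite{SSYK}, corrections for publication bias \cite{Hedges,AK} and conditional selective inference \cite{FST} all work with such a fixed weight. In (\ref{def}) the weight is attached to the report. A correction of the selection bias changes the report, hence the selection, hence the bias. Feedback from a decision to a distribution is studied in performative prediction \cite{PZMH}, and weights of the type (\ref{coinweight}) are used to allocate patients in \cite{MJ,CM}. We know of no earlier sharp bound for (\ref{def}) that is valid for all estimators.

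Symmetric matrices are ordered in the usual way. For a positive definite $I$ and a symmetric $A\le I/4$ put
\begin{equation}
C(s)=\frac{2}{1+\sqrt{1-4s}},\qquad
\Sigma(A)=I^{-1/2}\,C\big(I^{-1/2}AI^{-1/2}\big)\,I^{-1/2}.
\label{catalan}
\end{equation}
Since $C(s)=1+sC(s)^2$, the matrix $\Sigma(A)$ solves $\Sigma=I^{-1}+\Sigma A\Sigma$. Note that $\Sigma(0)=I^{-1}$ and $\Sigma(I/4)=2I^{-1}$.

A \emph{loss} is a non-constant function $\ell:\R^d\to[0,\infty)$ of at most polynomial growth such that the set $\{\ell\le r\}$ is compact, convex and symmetric for every $r<\sup\ell$. Examples are $|u|^2$ and the indicator of $|u|>1$. A loss is lower semicontinuous, and it is continuous almost everywhere.

\textit{In the first part} (Section 2) we solve the problem exactly for a Gaussian observation and a Gaussian weight with curvature $A$. For every loss, the minimax weighted error has the distribution $\N(0,\Sigma(A))$ if $A\le I/4$. Beyond this threshold the maximal risk of every estimator is $\sup\ell$. We also construct exactly unbiased estimators for non-Gaussian weights below the threshold.

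\textit{The second part} (Section 3) contains the main results. They are the weighted counterparts of the local asymptotic minimax theorem and of the convolution theorem of H\'ajek and Le Cam \cite[Chapter 8]{vdV}, for every model that is differentiable in quadratic mean.

\textit{In the third part} (Sections 4 and 5) we pass from a neighbourhood of $\gamma$ to a whole interval of parameters, in a one-parameter exponential family. We then return to binary trials and determine what the second and third expressions in (\ref{three}) mean for arbitrary estimators.

The differential equation of Section 4 has appeared in other fields. In the Gaussian case it is the phase plane equation for reaction-diffusion fronts \cite{KPP}, whose speed has a variational description similar to (\ref{kstar}), see \cite{LMN}. It also describes the separating equilibria in Bernheim's signalling model of conformity \cite{Bernheim}, where the number $1/4$ occurs in the quadratic case. Our contribution is to show that this equation governs the statistical problem, for all estimators.

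\section{Weighted minimax inequality}

The lower bounds rest on a property of the normalizing factor in (\ref{def}). Put
$$U(\theta)=-\log\E_\theta\phi(T).$$
The following change of measure shows that an estimator which is accurate in the weighted sense restricts the growth of $U$.

\begin{proposition}\label{holder}
Let $\phi\le e^{-v}$ on a set $B$, and let $\P^\phi_\theta(T\in B)\ge\delta>0$. Then $U(\theta)\ge v+\log\delta$. If $\P_{\theta'}$ is equivalent to $\P_\theta$, then for every $\eps>0$
\begin{equation}
U(\theta')\le(1+\eps)\big(U(\theta)-\log\delta\big)-\eps v+\eps\log\E_\theta\left[\left(\frac{{\rm d}\P_\theta}{{\rm d}\P_{\theta'}}\right)^{1/\eps}\right].
\label{twopoint}
\end{equation}
\end{proposition}

\begin{proof}
Let $f=\phi(T){\bf 1}_{T\in B}$ and $L={\rm d}\P_\theta/{\rm d}\P_{\theta'}$. We have $\delta e^{-U(\theta)}\le\E_\theta f\le e^{-v}$, which is the first claim. By H\"older's inequality,
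$$(\E_\theta f)^{1+\eps}=(\E_{\theta'}fL)^{1+\eps}\le\E_{\theta'}f^{1+\eps}\,\big(\E_\theta L^{1/\eps}\big)^{\eps}.$$
It remains to use $f^{1+\eps}\le e^{-\eps v}\phi(T)$ and to take logarithms.
\end{proof}

\begin{theorem}\label{gauss}\textbf{(Weighted minimax inequality).}
Let $X\sim\N(\theta,I^{-1})$, $\theta\in\R^d$. Let $\phi(t)=\exp(\lambda^\rT t-\frac12t^\rT At)$ with a symmetric matrix $A$, and let $\ell$ be a loss.

\textbf{(a)} If $A\le I/4$, then
$$\inf_T\sup_\theta\E^\phi_\theta\,\ell(T-\theta)=\E\,\ell(Y),\qquad Y\sim\N(0,\Sigma(A)).$$
The infimum is attained by $T=\Sigma(A)I\,(X-\Sigma(A)\lambda)$.

\textbf{(b)} If $A\le I/4$ does not hold, then $\sup_\theta\E^\phi_\theta\,\ell(T-\theta)=\sup\ell$ for every $T$.

The lower bounds in (a) and (b) hold for every locally bounded weight such that
\begin{equation}
\phi(t)\le\exp\left(-\tfrac12t^\rT At+o(|t|^2)\right)\quad\text{as }|t|\to\infty.
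\label{tail}
\end{equation}
\end{theorem}

\begin{proof}
We start with a computation that will be used again. Let $\Sigma$ and $\Omega=\Sigma-\Sigma A\Sigma$ be positive definite, and let $X'\sim\N(\theta,\Omega)$. The density of $T=\Sigma\Omega^{-1}(X'-\Sigma\lambda)$ is proportional to
$$\exp\left(t^\rT(\Sigma^{-1}\theta-\lambda)-\tfrac12t^\rT(\Sigma^{-1}-A)t\right).$$
Multiplying by $\phi(t)$, we see that
\begin{equation}
T=\Sigma\Omega^{-1}(X'-\Sigma\lambda)\ \text{ has the weighted distribution }\N(\theta,\Sigma).
\label{linear}
\end{equation}
The choice $\Sigma=\Sigma(A)$, $\Omega=I^{-1}$ gives the upper bound in (a).

For the lower bounds we assume only (\ref{tail}). After a linear change of variables, $I=\Id$. Suppose that $T$ has maximal weighted risk $r<\sup\ell$, and fix $r'\in(r,\sup\ell)$. By Markov's inequality, Proposition \ref{holder} applies at every $\theta$ with
$$B=\theta+\{\ell\le r'\},\qquad\delta=1-r/r',\qquad v=\tfrac12\theta^\rT A\theta+o(|\theta|^2).$$
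The last term of (\ref{twopoint}) equals $(1+\eps)|\theta'-\theta|^2/(2\eps)$. Using the first claim of the proposition, and (\ref{twopoint}) started from the origin with $\eps=1$, we get
\begin{equation}
\tfrac12\theta^\rT A\theta+o(|\theta|^2)\le U(\theta)\le|\theta|^2+O(1).
\label{growth}
\end{equation}
For a fixed symmetric matrix $K$ and a fixed $\eps>0$, (\ref{twopoint}) also gives, as $|\theta|\to\infty$,
\begin{equation}
U(\theta+\eps K\theta)\le(1+\eps)U(\theta)+\frac\eps2\,\theta^\rT\big((1+\eps)K^2-A\big)\theta+o(|\theta|^2).
\label{step}
\end{equation}

\textbf{(a)} Assume first that $\Id/4-A$ is positive definite. Put
\begin{equation}
K=\Id-\Sigma(A)^{-1}=\tfrac12\left(\Id-\sqrt{\Id-4A}\right).
\label{K}
\end{equation}
Then $K-K^2=A$, and the largest eigenvalue $k$ of $K$ is less than $1/2$. Let $R(\theta)=U(\theta)-\frac12\theta^\rT K\theta$. When (\ref{step}) is written in terms of $R$, the quadratic terms of order $\eps$ cancel, and
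$$R(\theta+\eps K\theta)\le(1+\eps)R(\theta)+c\eps^2|\theta|^2+o(|\theta|^2),$$
where $c$ depends only on $K$. Let $m=\liminf_{|\theta|\to\infty}R(\theta)/|\theta|^2$. By (\ref{growth}), $m>-\infty$.

Suppose that $m<0$. For small $\eps$ the matrix $\Id+\eps K$ is positive definite and has norm $1+\eps k$. Along a sequence that attains the lower limit we obtain
$$m(1+\eps k)^2\le(1+\eps)m+c\eps^2,\qquad\text{i.e.}\qquad |m|(1-2k-\eps k^2)\le c\eps.$$
This is false for small $\eps$. Hence $m\ge0$.

The function $U$ is continuous, because $e^{-U(\theta)+|\theta|^2/2}$ is a finite Laplace transform. So for every $\eta>0$ there is a proper prior
$$\pi(\theta)\propto\exp\left(-U(\theta)+\tfrac12\theta^\rT K\theta-\tfrac\eta2|\theta|^2\right).$$
Draw $\theta$ from $\pi$ and $(X,T)$ from $\P^\phi_\theta$. The factor $e^{-U}$ cancels the normalization in (\ref{def}), a cancellation familiar from the Bayesian theory of selection \cite{Dawid}. The posterior density of $\theta$ given $(X,T)$ is therefore proportional to
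$$\exp\left(-\tfrac12|X-\theta|^2+\tfrac12\theta^\rT K\theta-\tfrac\eta2|\theta|^2\right).$$
It is Gaussian with covariance $(\Sigma(A)^{-1}+\eta\Id)^{-1}$. Let $Y_\eta$ be a centred Gaussian RV with this covariance. By Anderson's lemma \cite[Lemma 8.5]{vdV}, $\E\ell(Y_\eta+z)\ge\E\ell(Y_\eta)$ for all $z$. Hence $r\ge\E\ell(Y_\eta)$. Now let $\eta\to0$ and use Fatou's lemma.

If $\Id/4-A$ is singular, note that (\ref{tail}) remains true with $A-\eta\Id$ in place of $A$, and let $\eta\to0$ again.

\textbf{(b)} Choose a unit vector $e$ with $s=e^\rT Ae>1/4$. By (\ref{growth}), $m=\liminf_{t\to\infty}U(te)/t^2$ is positive and finite. Inequality (\ref{step}) with $K=\Id/2$ gives
$$\left(1+\frac\eps2\right)^2m\le(1+\eps)m+\frac\eps2\left(\frac{1+\eps}4-s\right).$$
This is impossible when $\eps<4s-1$. So no estimator has $r<\sup\ell$.
\end{proof}

Below the threshold the selection bias can be removed exactly, whatever the shape of the weight.

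\begin{theorem}\label{unbiased}
Let $X\sim\N(\theta,I^{-1})$ and $\phi=e^{-V}$, where $V\in C^2(\R^d)$, $A_1\le\nabla^2V\le A_2$, and $I/4-A_2$ is positive definite. There is a continuous non-randomized estimator $T$ such that for all $\theta\in\R^d$
$$\E^\phi_\theta T=\theta,\qquad\Sigma(A_1)\le\V^\phi_\theta(T)\le\Sigma(A_2).$$
\end{theorem}

\begin{proof}
Let $I=\Id$, define $K_i$ from $A_i$ by (\ref{K}), and put $F_i(\theta)=\frac12\theta^\rT K_i\theta$. We first solve the equation
\begin{equation}
G=V+\tfrac12|\nabla G|^2
\label{HJ}
\end{equation}
by the usual method of optimal control. Consider the linear space of locally absolutely continuous paths $\vartheta:[0,\infty)\to\R^d$ with $\int_0^\infty e^{-t}(|\vartheta|^2+|\dot\vartheta|^2)\dd t<\infty$, and set
$$\mathcal A(\vartheta)=\int_0^\infty e^{-t}\left(V(\vartheta)-\tfrac12|\dot\vartheta|^2\right){\rm d}t,\qquad G(\theta)=\sup_{\vartheta(0)=\theta}\mathcal A(\vartheta).$$
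If $F$ has a Lipschitz gradient, integration of the derivative of $e^{-t}F(\vartheta)$ gives
\begin{equation}
\mathcal A(\vartheta)=F(\vartheta(0))+\int_0^\infty e^{-t}\left[\left(V+\tfrac12|\nabla F|^2-F\right)(\vartheta)-\tfrac12|\dot\vartheta-\nabla F(\vartheta)|^2\right]{\rm d}t.
\label{square}
\end{equation}
For $F=F_i$ the integrand in square brackets is $V(\vartheta)-\frac12\vartheta^\rT A_i\vartheta-\frac12|\dot\vartheta-K_i\vartheta|^2$.

For $i=2$ the integral is a concave functional of the path. It is bounded above when $\vartheta(0)$ is fixed. Indeed, $V(\vartheta)-\frac12\vartheta^\rT A_2\vartheta\le c(1+|\vartheta|)$, and $\|e^{tK_2}\|\le e^{t/2}$ implies
$$\int_0^\infty e^{-t}|\vartheta|\dd t\le2|\vartheta(0)|+2\int_0^\infty e^{-t}|\dot\vartheta-K_2\vartheta|\dd t.$$
So $G$ is finite and $G-F_2$ is concave. For $i=1$ write $\vartheta(t)=e^{tK_1}\theta+\zeta(t)$ with $\zeta(0)=0$. For fixed $\zeta$ the integral is convex in $\theta$, so $G-F_1$ is convex. It follows that $\nabla G$ exists and is Lipschitz, and that $K_1\le\nabla^2G\le K_2$ almost everywhere.

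Let $R=G-V-\frac12|\nabla G|^2$. Moving with a constant velocity $v$ for a time $\eps$, we get
$$G(\theta)\ge\int_0^\eps e^{-t}\left(V(\theta+tv)-\tfrac12|v|^2\right){\rm d}t+e^{-\eps}G(\theta+\eps v).$$
With $v=\nabla G(\theta)$ and $\eps\to0$ this yields $R\ge0$. Now use (\ref{square}) with $F=G$. Along a maximizing sequence of paths from $\theta$, both $\int e^{-t}R(\vartheta)\dd t$ and $\int e^{-t}|\dot\vartheta-\nabla G(\vartheta)|^2\dd t$ tend to zero. By Gronwall's inequality the paths converge uniformly on $[0,1]$ to the solution of $\dot\vartheta=\nabla G(\vartheta)$, and $R$ vanishes along it. Hence $R(\theta)=0$, which proves (\ref{HJ}).

Let $\Psi$ be the Legendre transform of the strongly convex function $\frac12|\theta|^2-G(\theta)$, and put $T=\nabla\Psi(X)$. Then $\nabla\Psi$ is Lipschitz and $\Sigma(A_1)\le\nabla^2\Psi\le\Sigma(A_2)$ almost everywhere. If $t=\nabla\Psi(x)$, then $x=t-\nabla G(t)$, and by (\ref{HJ})
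$$\Psi(x)=x^\rT t-\tfrac12|t|^2+G(t)=\tfrac12|x|^2+V(t).$$
So the density of $X$ under $\P^\phi_\theta$ is proportional to $e^{\theta^\rT x-\Psi(x)}$. Integration by parts gives $\E^\phi_\theta T=\theta$ and $\V^\phi_\theta(T)=\E^\phi_\theta\nabla^2\Psi(X)$.
\end{proof}

\section{Weighted Rao-Cram\'er inequality}

Consider $n$ independent observations from a model that is differentiable in quadratic mean at an interior point $\gamma\in\R^d$, with a nonsingular Fisher information $I$. Write $\P_{n,h}$ for their distribution at the parameter $\gamma+h/\sqrt n$, and $\Delta_n$ for the sum of the scores at $\gamma$ divided by $\sqrt n$. By \cite[Theorem 7.2]{vdV}, under $\P_{n,0}$ and for $h_n\to h$,
\begin{equation}
\log\frac{{\rm d}\P_{n,h_n}}{{\rm d}\P_{n,0}}=h^\rT\Delta_n-\tfrac12h^\rT Ih+o_P(1),\qquad\Delta_n\Rightarrow\N(0,I).
\label{LAN}
\end{equation}
For estimators $T_n$ and weights $\phi_n$ put
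$$S_n=\sqrt n(T_n-\gamma),\qquad w_n(u)=\frac{\phi_n(\gamma+u/\sqrt n)}{\phi_n(\gamma)}.$$
We say that $T_n$ is \emph{$\sqrt n$-consistent at $\gamma$} if $S_n$ is tight under the ordinary distributions $\P_{n,0}$.

\begin{proposition}\label{limit}
Let $w_n$ converge locally uniformly to a positive continuous function $w$, and let $T_n$ be $\sqrt n$-consistent at $\gamma$. Every subsequence contains a further one along which $S_n\Rightarrow S$ under every $\P_{n,h}$, where $S$ is a randomized estimator in the model $X\sim\N(h,I^{-1})$. If along it
$$\limsup\E^\phi_{n,h}\,\ell(S_n-h)\le r<\sup\ell,$$
then $\E_hw(S)<\infty$ and $\E^w_h\,\ell(S-h)\le r$.
\end{proposition}

\begin{proof}
Choose a subsequence along which $(S_n,\Delta_n)\Rightarrow(S,\Delta)$ under $\P_{n,0}$. By (\ref{LAN}) and Le Cam's third lemma \cite[Theorem 6.6]{vdV}, the limit under $\P_{n,h}$ has the density $\exp(h^\rT\Delta-\frac12h^\rT Ih)$ with respect to this one. Thus $X=I^{-1}\Delta\sim\N(h,I^{-1})$, and the distribution of $S$ given $X$ does not depend on $h$.

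Let $r<r'<\sup\ell$. For large $n$ we have $\E_{n,h}[w_n(S_n)(\ell(S_n-h)-r')]\le0$. The integrand is negative only when $S_n$ lies in a fixed compact set, so it is bounded below uniformly in $n$. Skorokhod's representation and Fatou's lemma give $\E_h[w(S)(\ell(S-h)-r')]\le0$. Outside a compact set $\ell-r'$ exceeds a positive constant, whence $\E_hw(S)<\infty$. It remains to let $r'\downarrow r$.
\end{proof}

In the rest of this section we assume that, for a positive definite $A$ and some $c_1,c_2>0$,
\begin{equation}
w_n(u)\to w(u)=e^{-u^\rT Au/2}\ \text{ locally uniformly},\qquad w_n(u)\le c_1e^{-c_2|u|^2}.
\label{local}
\end{equation}
The basic example is $\phi_n=e^{-nV}$, where $V$ has its minimum at $\gamma$ and $\nabla^2V(\gamma)=A$.

\begin{theorem}\label{lam}\textbf{(Weighted local asymptotic minimax theorem).}
Let $T_n$ be $\sqrt n$-consistent at $\gamma$, let $\ell$ be a loss, and put
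$$r=\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|h|\le M}\E^\phi_{n,h}\,\ell(S_n-h).$$

\textbf{(a)} If $A\le I/4$, then $r\ge\E\ell(Y)$, where $Y\sim\N(0,\Sigma(A))$. Equality holds whenever $S_n=\Sigma(A)\Delta_n+o_P(1)$ under $\P_{n,0}$.

\textbf{(b)} If $A\le I/4$ does not hold, then $r=\sup\ell$.
\end{theorem}

\begin{proof}
Suppose that $r<\sup\ell$. Choose $n_1<n_2<\dots$ such that at $n=n_k$ the supremum over $|h|\le k$ is at most $r+1/k$. Proposition \ref{limit} gives an estimator in the Gaussian model whose weighted risk is at most $r$ for all $h$. By Theorem \ref{gauss}, $A\le I/4$ and $r\ge\E\ell(Y)$. This proves both lower bounds.

Let $S_n=\Sigma(A)\Delta_n+o_P(1)$ and $h_n\to h$. Under $\P_{n,h_n}$ we have $S_n\Rightarrow\Sigma(A)IX$ with $X\sim\N(h,I^{-1})$. By (\ref{local}) the functions $w_n(u)$ and $w_n(u)\ell(u-h_n)$ are uniformly bounded, and $\ell$ is continuous almost everywhere. So the numerator and the denominator of the weighted risk converge. By (\ref{linear}) their ratio tends to $\E\ell(Y)$.
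\end{proof}

For an efficient estimator $\hat\theta_n$ of the usual theory, the optimal rule is $T_n=\gamma+\Sigma(A)I(\hat\theta_n-\gamma)$. It exaggerates the distance from $\gamma$ by exactly the factor that the selection takes away.

Call $T_n$ \emph{regular} with limit $\mathcal L$ if it is $\sqrt n$-consistent at $\gamma$ and, for every $h$, the distribution of $S_n-h$ under $\P^\phi_{n,h}$ converges weakly to the same probability measure $\mathcal L$. Without a weight, the possible limits are the convolutions of $\N(0,I^{-1})$ with arbitrary distributions. With a weight there are far fewer.

\begin{theorem}\label{rc}\textbf{(Weighted Rao-Cram\'er inequality).}

\textbf{(a)} A probability measure is the limit of a regular estimator if and only if it is a Gaussian measure $\N(b,\Sigma)$ with
\begin{equation}
\Sigma\ge I^{-1}+\Sigma A\Sigma.
\label{riccati}
\end{equation}

\textbf{(b)} Inequality (\ref{riccati}) has a solution if and only if $A\le I/4$. In this case $\Sigma(A)$ is its smallest solution.
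\end{theorem}

\begin{proof}
\textbf{(a)} Let $T_n$ be regular with limit $\mathcal L$, and take $S$ from Proposition \ref{limit}. Put $Z(h)=\E_hw(S)>0$. The $w_n$ are uniformly bounded, so
$$\E_h[w(S)g(S-h)]=Z(h)\int g\dd\mathcal L$$
for bounded continuous $g$, and hence for all measurable $g\ge0$. Let $\nu({\rm d}y)=e^{y^\rT Ay/2}\mathcal L({\rm d}y)$. Replacing $g(y)$ by $g(y)/w(h+y)$, we get
\begin{equation}
\E_h\,g(S-h)=Z(h)\,e^{h^\rT Ah/2}\int g(y)\,e^{h^\rT Ay}\,\nu({\rm d}y).
\label{untilt}
\end{equation}
In particular, for $g=1$,
\begin{equation}
1=Z(h)\,e^{h^\rT Ah/2}\int e^{h^\rT Ay}\,\nu({\rm d}y),\qquad h\in\R^d.
\label{product}
\end{equation}

We now argue as in the proof of Cram\'er's theorem on the factors of a normal law. The integral in (\ref{product}) is finite for all real $h$, so it extends to an entire function on $\mathbb C^d$. The function $Z(h)=\E_0[w(S)\exp(h^\rT\Delta-\frac12h^\rT Ih)]$ is also entire, and $w\le1$ gives
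$$|Z(h_1+ih_2)|\le e^{h_2^\rT Ih_2/2}.$$
Identity (\ref{product}) extends to $\mathbb C^d$, so $Z$ has no zeros. Thus $Z=e^f$ with $f$ entire and ${\rm Re}f(h)\le c|h|^2$. By the Borel-Carath\'eodory inequality on complex lines through the origin, $f$ is a polynomial of degree at most two. Since $A$ is nonsingular, (\ref{product}) shows that the logarithm of the Laplace transform of $\nu$ is such a polynomial too. So $\nu$ is a multiple of a Gaussian measure $\N(a,\Gamma)$, possibly degenerate.

By (\ref{untilt}), the ordinary distribution of $S$ at $h$ is $\N(a+Bh,\Gamma)$ with $B=\Id+\Gamma A$. The matrix $B$ is invertible, because the eigenvalues of $\Gamma A$ are non-negative. Differentiating $\E_hS$ at $h=0$ gives ${\rm Cov}(S,\Delta)=B$. By the Cauchy-Schwarz inequality,
$$\Gamma\ge BI^{-1}B^\rT,$$
and in particular $\Gamma$ is nonsingular. Therefore $\mathcal L$ is Gaussian with covariance $\Sigma=(\Gamma^{-1}+A)^{-1}$. As $B^{-1}=\Sigma\Gamma^{-1}$, we obtain
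$$I^{-1}\le B^{-1}\Gamma(B^{-1})^\rT=\Sigma\Gamma^{-1}\Sigma=\Sigma-\Sigma A\Sigma.$$

Conversely, let (\ref{riccati}) hold and put $\Omega=\Sigma-\Sigma A\Sigma$. Take a RV $\zeta\sim\N(b,\Omega-I^{-1})$ independent of the data, and set $S_n=\Sigma\Omega^{-1}(I^{-1}\Delta_n+\zeta)$. By (\ref{LAN}), (\ref{local}) and (\ref{linear}), this estimator is regular with limit $\N(b,\Sigma)$.

\textbf{(b)} Let $I=\Id$. A solution of (\ref{riccati}) is positive definite, and in terms of $J=\Sigma^{-1}$ the inequality reads
$$\left(J-\tfrac12\Id\right)^2\le\tfrac14\Id-A.$$
So $A\le\Id/4$. The matrix square root is monotone, hence $J\le\frac12\Id+(\frac14\Id-A)^{1/2}=\Sigma(A)^{-1}$. Finally, $\Sigma(A)$ satisfies (\ref{riccati}) with equality.
\end{proof}

\begin{remark}
Some condition at $\gamma$ is needed in Theorems \ref{lam} and \ref{rc}. For the weight (\ref{coinweight}) and $x$ successes, one could declare $\tilde p=(x+1)/(n+2)$ with probability proportional to $1/\phi_n(\tilde p)$, and declare $0$ otherwise. This cancels the weight, but a fair coin is then almost never reported to be fair.
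\end{remark}

\section{Critical intensity of the weight}

Let the $n$ observations be independent with the density $e^{\theta x-\psi(\theta)}$ with respect to a non-degenerate measure on $\R$. Let $a<\gamma<b$, and let $\psi$ be finite in a neighbourhood of $[a,b]$. The Kullback-Leibler divergence between two members of the family is
$$\D(\theta\|y)=\psi(y)-\psi(\theta)-(y-\theta)\psi'(\theta).$$
We take the weight $\phi_n=e^{-\kappa nV}$ with an intensity $\kappa>0$. Here $V:[-\infty,\infty]\to[0,\infty]$ is of class $C^2$ near $[a,b]$, $V(\gamma)=0$, $V''(\gamma)>0$, and $(\theta-\gamma)V'(\theta)>0$ for $\theta\in[a,b]\setminus\{\gamma\}$.

An experimenter who wants to recognize the special value, and also to estimate the parameter, needs two properties:
\begin{itemize}
\item[(C1)] $\P_\gamma(|T_n-\gamma|>\eps)\to0$ for all $\eps>0$;
\item[(C2)] $\P^\phi_\theta(|T_n-\theta|>\eps)\to0$ for all $\eps>0$ and all $\theta\in[a,b]$.
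\end{itemize}

Call a non-constant Lipschitz path $\vartheta:[0,\infty)\to[a,b]$ \emph{admissible} if $\vartheta(0)=\gamma$ and $\vartheta-\dot\vartheta\in[a,b]$ almost everywhere. Define
\begin{equation}
\kappa^*=\inf_{\vartheta\ {\rm admissible}}\ \frac{\int_0^\infty e^{-t}\,\D(\vartheta\|\vartheta-\dot\vartheta)\dd t}{\int_0^\infty e^{-t}\,V(\vartheta)\dd t}.
\label{kstar}
\end{equation}
Let $\hat\theta_n$ be the maximum likelihood estimator over $[a,b]$.

\begin{theorem}\label{global}
\textbf{(a)} Estimators with the properties (C1) and (C2) exist if and only if $\kappa\le\kappa^*$. Moreover, $0<\kappa^*\le\psi''(\gamma)/(4V''(\gamma))$.

\textbf{(b)} If $\kappa\le\kappa^*$, there is an increasing homeomorphism $\tau$ of $[a,b]$ with $\tau(\gamma)=\gamma$ and
\begin{equation}
\kappa V'(\tau(y))\,\tau'(y)=\psi''(y)\,(\tau(y)-y),\qquad y\ne\gamma.
\label{wave}
\end{equation}
The estimator $T_n=\tau(\hat\theta_n)$ satisfies (C1) and (C2). For $\theta=\tau(y)\in(a,b)\setminus\{\gamma\}$,
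\begin{equation}
\lim_{n\to\infty}n\V^\phi_\theta(T_n)=\frac{\tau'(y)}{\psi''(y)}.
\label{variance}
\end{equation}

\textbf{(c)} Suppose that
\begin{equation}
4\kappa|V'(\theta)|\le|\theta-\gamma|\,\psi''\left(\frac{\theta+\gamma}2\right),\qquad\theta\in[a,b].
\label{barrier}
\end{equation}
Then $\kappa\le\kappa^*$, and $\tau(\hat\theta_n)$ also attains the bound of Theorem \ref{lam}(a) with $I=\psi''(\gamma)$ and $A=\kappa V''(\gamma)$.
\end{theorem}

\begin{proof}
\emph{Step 1: (C1) and (C2) imply $\kappa\le\kappa^*$.} Put
$$u(\theta)=\limsup_{n\to\infty}\left(-\frac1n\log\E_\theta\phi_n(T_n)\right)\ge0.$$
By (C1), $u(\gamma)=0$. By (C2), Proposition \ref{holder} applies for large $n$ with $\delta=1/2$ and any neighbourhood $B$ of $\theta\in[a,b]$. Divide by $n$, let $n\to\infty$ and shrink $B$. We get $u(\theta)\ge\kappa V(\theta)$ and
\begin{equation}
u(\theta')\le(1+\eps)u(\theta)-\eps\kappa V(\theta)+\eps L_\eps(\theta,\theta'),
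\label{dp}
\end{equation}
where
$$L_\eps(\theta,\theta')=\psi\left(\theta-\frac{\theta'-\theta}\eps\right)-\psi(\theta)+\frac{\psi(\theta')-\psi(\theta)}\eps.$$
Take an admissible path and put $\theta_k=\vartheta(k\eps)$. The points $\theta_k-(\theta_{k+1}-\theta_k)/\eps$ lie within $O(\eps)$ of $[a,b]$, so the numbers $L_\eps(\theta_k,\theta_{k+1})$ are uniformly bounded for small $\eps$. Apply (\ref{dp}) to consecutive points, divide by $(1+\eps)^{k+1}$ and sum. Since $u(\theta_0)=0$ and $u\ge0$,
$$0\le\sum_{k\ge0}\eps(1+\eps)^{-k-1}\big[L_\eps(\theta_k,\theta_{k+1})-\kappa V(\theta_k)\big].$$
By dominated convergence, the sum tends to $\int_0^\infty e^{-t}[\D(\vartheta\|\vartheta-\dot\vartheta)-\kappa V(\vartheta)]\dd t$ as $\eps\to0$. Hence $\kappa\le\kappa^*$.

\emph{Step 2: the function $\tau$.} For any $\kappa>0$, solve (\ref{wave}) for decreasing $y$, starting from $\tau(b)=b$. Wherever $\tau(y)=y$, the derivative of $\tau(y)-y$ is $-1$. So $\tau(y)-y$ is positive immediately to the left of $b$ and cannot return to zero while $y>\gamma$. Thus the solution exists on $(\gamma,b]$, and
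$$y<\tau(y)<b,\qquad\tau'(y)>0\qquad\text{for }\gamma<y<b.$$
Construct $\tau$ on $[a,\gamma)$ in the same way from $\tau(a)=a$, and set $\tau(\gamma)=\gamma$. The function $\tau$ is strictly increasing, and its only possible discontinuity is a jump at $\gamma$.

\emph{Step 3: a jump implies $\kappa>\kappa^*$.} By symmetry we may assume that $\theta_+=\tau(\gamma+)>\gamma$. Let $y(\theta)=\gamma$ on $[\gamma,\theta_+]$ and $y(\theta)=\tau^{-1}(\theta)$ on $(\theta_+,b]$. Put
$$G(\theta)=\D(y(\theta)\|\theta)+\kappa V(\theta\vee\theta_+).$$
Since $\partial_y\D(y\|\theta)=-\psi''(y)(\theta-y)$, equation (\ref{wave}) gives $G'(\theta)=\psi'(\theta)-\psi'(y(\theta))$.

For a small $\delta>0$ let $\vartheta$ solve $\dot\vartheta=\vartheta-y(\vartheta)$ from $\vartheta(0)=\gamma+\delta$, and stay at $b$ if it arrives there. Along this path
$$\frac{\rm d}{{\rm d}t}G(\vartheta)=(\psi'(\vartheta)-\psi'(y))(\vartheta-y)=\D(\vartheta\|y)+\D(y\|\vartheta).$$
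Integrating the derivative of $e^{-t}G(\vartheta)$, we get
$$\int_0^\infty e^{-t}\big[\kappa V(\vartheta\vee\theta_+)-\D(\vartheta\|\vartheta-\dot\vartheta)\big]\dd t=G(\gamma+\delta)\ge\kappa V(\theta_+).$$
The path reaches $\theta_+$ at the time $t_0$ given by $e^{-t_0}=\delta/(\theta_+-\gamma)$. Replacing $V(\vartheta\vee\theta_+)$ by $V(\vartheta)$ lowers the integral by at most $\kappa V(\theta_+)(1-e^{-t_0})$. Hence
$$\int_0^\infty e^{-t}\big[\kappa V(\vartheta)-\D(\vartheta\|\vartheta-\dot\vartheta)\big]\dd t\ge\frac{\kappa V(\theta_+)}{\theta_+-\gamma}\,\delta.$$
Precede this path by the linear motion from $\gamma$ to $\gamma+\delta$ in unit time. This multiplies the integral by $e^{-1}$ and adds a term $O(\delta^2)$. For small $\delta$ we obtain an admissible path with a positive integral, so $\kappa>\kappa^*$.

\emph{Step 4: a continuous $\tau$ gives (C1), (C2) and (\ref{variance}).} Property (C1) follows from the consistency of $\hat\theta_n$. Let $\bar X_n$ be the sample mean. Then $\hat\theta_n=y_{\bar X_n}$, where $y_x=(\psi')^{-1}(x)$ on $[\psi'(a),\psi'(b)]$, and $y_x$ equals $a$ or $b$ on the two sides of this interval. The weight of $T_n$ is $e^{-nW(\bar X_n)}$, where $W(x)=\kappa V(\tau(y_x))$ is bounded and continuous.

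By Cram\'er's theorem and Varadhan's lemma \cite[Theorems 2.2.3 and 4.3.1]{DZ}, under $\P^\phi_\theta$ the mean $\bar X_n$ lies outside a neighbourhood of the minimizers of $J_\theta+W$ with exponentially small probability. Here $J_\theta$ is the Cram\'er rate function. It is convex, vanishes only at $\psi'(\theta)$, and satisfies $J_\theta(\psi'(y))=\D(y\|\theta)$. For $x\in(\psi'(a),\psi'(b))$ with $x\ne\psi'(\gamma)$, equation (\ref{wave}) gives
$$W'(x)=\tau(y_x)-y_x,\qquad(J_\theta+W)'(x)=\tau(y_x)-\theta.$$
On each side of this interval $W$ is constant, and $J_\theta$ is larger than at the endpoint. So the only minimizer is $x_0=\psi'(y)$, where $\tau(y)=\theta$. This proves (C2).

Now let $\theta\in(a,b)\setminus\{\gamma\}$. The measure $\P^\phi_\theta$ is obtained from $\P_y$ by reweighting with $e^{-nH(\bar X_n)}$, where $H(x)=W(x)-W(x_0)-(\theta-y)(x-x_0)$. We have
$$H(x_0)=H'(x_0)=0,\qquad H''(x_0)=\frac{\tau'(y)-1}{\psi''(y)}>-\frac1{\psi''(y)}.$$
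As $T_n$ is bounded, we may restrict $\bar X_n$ to a small neighbourhood of $x_0$. For any $\eta>0$ and all sufficiently small $z>0$, Chernoff's bound gives
$$\P_y(|\bar X_n-x_0|\ge z)\le2\exp\left(-\frac{(1-\eta)nz^2}{2\psi''(y)}\right).$$
So $(1+n(\bar X_n-x_0)^2)e^{-nH(\bar X_n)}$ is uniformly integrable on this neighbourhood. By the central limit theorem, the weighted distribution of $\sqrt n(\bar X_n-x_0)$ there converges, with its second moment, to $\N(0,\psi''(y)/\tau'(y))$. The derivative of $\tau(y_x)$ at $x_0$ is $\tau'(y)/\psi''(y)$, and (\ref{variance}) follows.

Steps 1--4 prove (b) and the equivalence in (a).

\emph{Step 5: part (c).} Write (\ref{wave}) as $\tau'=F(y,\tau)$ and let $\bar\tau(y)=2y-\gamma$. Condition (\ref{barrier}) says that $\bar\tau'\le F(y,\bar\tau)$ for $\gamma<y\le(\gamma+b)/2$. If $\tau\ge\bar\tau$ at some point of this interval, the comparison theorem would give $\tau((\gamma+b)/2)\ge b$, contrary to Step 2. So the ratio $\rho=(\tau(y)-\gamma)/(y-\gamma)$ lies in $(1,2)$ near $\gamma$. The same holds to the left of $\gamma$. Hence $\tau$ is continuous, and $\kappa\le\kappa^*$ by Steps 4 and 1.

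Let $s=\kappa V''(\gamma)/\psi''(\gamma)$, so that $s\le1/4$ by (\ref{barrier}). In the variable $t=-\log|y-\gamma|$, equation (\ref{wave}) becomes
$$\frac{{\rm d}\rho}{{\rm d}t}=\frac{s\rho^2-\rho+1}{s\rho}+o(1),\qquad t\to\infty.$$
On $[1,2]$ the numerator is strictly decreasing and vanishes at $C(s)$. Therefore $\rho\to C(s)$, that is, $\tau'(\gamma)=C(s)$. It follows that $S_n=\Sigma(A)\Delta_n+o_P(1)$. Condition (\ref{local}) holds on the range of $T_n$, so Theorem \ref{lam}(a) applies.

\emph{Step 6: the bounds on $\kappa^*$.} Condition (\ref{barrier}) holds for small $\kappa$, so $\kappa^*>0$. For the upper bound take $\vartheta(t)=\gamma+\delta e^{t/2}\sin(\pi t/N)$ for $t\le N$, and $\vartheta(t)=\gamma$ afterwards. As $\delta\to0$, the ratio in (\ref{kstar}) tends to
$$\frac{\psi''(\gamma)}{V''(\gamma)}\left(\frac14+\frac{\pi^2}{N^2}\right).$$
It remains to let $N\to\infty$.
\end{proof}

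\begin{remark}
Under (C2), ordinary consistency cannot be required at any interior point other than $\gamma$. Indeed, consistency at $\theta$ gives $u(\theta)\le\kappa V(\theta)$. Then (\ref{dp}) with $\eps=1$ and the inequality $u\ge\kappa V$ give $V(\theta')\le V(\theta)+O((\theta'-\theta)^2)$, so $V'(\theta)=0$.
\end{remark}

\begin{remark}
For $\psi(\theta)=\theta^2/2$, the difference $z=\tau-y$, as a function of $\tau$, satisfies $zz'=z-\kappa V'$. This is the equation of a front of speed one for $\partial_tf=\partial_x^2f+\kappa V'(f)$. The local condition $A\le I/4$ says that the speed $2\sqrt{\kappa V''(\gamma)}$ of \cite{KPP} is at most one.
\end{remark}

\section{Asymptotic of weighted risks in binary trials}

We return to binary trials with the weight (\ref{coinweight}) and estimators with values in $[0,1]$. Let $\hat p_n$ be the frequency of successes. For $\alpha\in(0,1)$ define the local weighted risk
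$$R^\phi(\alpha)=\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{|p-\alpha|\le M/\sqrt n}n\V^\phi_p(T_n),$$
and let $R(\alpha)$ be the same quantity without the weight.

\begin{theorem}\label{coin}
\textbf{(a)} Let $s_n=\sqrt n$ and $\sigma^2=\alpha(1-\alpha)$. If $R(\alpha)$ and $R^\phi(\alpha)$ are finite, then both are at least $\sigma^2$, and
\begin{equation}
\sqrt{R(\alpha)-\sigma^2}+\sqrt{R^\phi(\alpha)-\sigma^2}\ge|\alpha-\gamma|.
\label{tradeoff}
\end{equation}
Every point of this boundary is attained by an estimator $\hat p_n+\beta(\hat p_n-\gamma)/\sqrt n$, truncated to $[0,1]$, with some $\beta\in[0,1]$.

\textbf{(b)} Let $s_n=\kappa n$. Among estimators that are $\sqrt n$-consistent at $\gamma$, the least value of $R^\phi(\gamma)$ is
$$\frac{2\gamma(1-\gamma)}{1+\sqrt{1-4\kappa}}\quad\text{if }\kappa\le\frac14,\qquad+\infty\quad\text{if }\kappa>\frac14.$$

\textbf{(c)} Let $s_n=\kappa n$. If $\kappa>1/4$, no estimator satisfies (C1) and (C2) on any interval around $\gamma$. If $\kappa\le1/4$ and $\gamma=1/2$, one estimator satisfies (C1) and (C2) on $[0.1,0.9]$ and attains the value in (b).

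\textbf{(d)} Let $s_n=\kappa n$ with any $\kappa>0$. No estimator satisfies (C1) and (C2) on the whole of $(0,1)$.
\end{theorem}

\begin{proof}
\textbf{(a)} We localize at $\alpha$ instead of $\gamma$. Then $w_n(u)\to e^{\lambda u}$ locally uniformly, where $\lambda=(\gamma-\alpha)/\sigma^2$. Since $R=R(\alpha)$ is finite, $T_n$ is $\sqrt n$-consistent at $\alpha$. Apply Proposition \ref{limit} with and without the weight. We get an estimator $S$ in the model $X\sim\N(h,\sigma^2)$ such that for all $h$
$$\E_h(S-h)^2\le R,\qquad\E_h\left[e^{\lambda(S-h)}\big((S-h)^2-R^\phi\big)\right]\le0.$$
The integrands are bounded below, so both inequalities remain true when $h$ is drawn from a centred Gaussian prior. In particular, $e^{\lambda(S-h)}$ is then integrable. Write $S-h=Y+Y'$, where $Y=\E[h|X]-h$ and $Y'=S-\E[h|X]$. These RVs are independent, and $Y\sim\N(0,v)$, where $v$ is the posterior variance.

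After reweighting by $e^{\lambda(Y+Y')}$ they remain independent, and $Y\sim\N(\lambda v,v)$. The mean of $Y'$ changes from $m$ to some $m'$ with $\lambda(m'-m)\ge0$. Therefore $R\ge v+m^2$ and $R^\phi\ge v+(\lambda v+m')^2$, and
$$\sqrt{R-v}+\sqrt{R^\phi-v}\ge|\lambda v+m'-m|\ge|\lambda|v.$$
As the prior variance tends to infinity, $v\to\sigma^2$, and (\ref{tradeoff}) follows.

For the stated estimator the limit is $S=X+\beta(\alpha-\gamma)$. The weight is log-concave, so $w_n(u)\le e^{\lambda u}$, and Hoeffding's inequality gives uniform integrability. Hence
$$R=\sigma^2+\beta^2(\alpha-\gamma)^2,\qquad R^\phi=\sigma^2+(1-\beta)^2(\alpha-\gamma)^2.$$

\textbf{(b)} Up to a constant factor, $\phi_n=e^{-\kappa nV}$, where $V(t)=\gamma\log\frac\gamma t+(1-\gamma)\log\frac{1-\gamma}{1-t}$. By Taylor's formula and Pinsker's inequality, (\ref{local}) holds with $I=1/(\gamma(1-\gamma))$ and $A=\kappa I$. Theorem \ref{lam} gives the lower bound. Its proof shows that the weighted risk of $\gamma+C(\kappa)(\hat p_n-\gamma)$, truncated to $[0,1]$, converges to this bound.

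\textbf{(c)} Pass to the parameter $\theta=\log(p/(1-p))$. Then $\psi(\theta)=\log(1+e^\theta)$ and $V(\theta)=\psi(\theta)-\gamma\theta+{\rm const}$. So $V''=\psi''$, and $\kappa^*\le1/4$ on every interval by Theorem \ref{global}(a).

For $\gamma=1/2$ we have $V'(\theta)=\frac12\tanh(\theta/2)$ and $\psi''(\theta)=\frac14\cosh^{-2}(\theta/2)$, and the interval is $|\theta|\le\log9$. Put $z=\tanh(|\theta|/4)\le1/2$. Condition (\ref{barrier}) with $\kappa=1/4$ becomes
$$z\le(1-z^4)\,{\rm artanh}\,z.$$
It holds because ${\rm artanh}\,z\ge z+z^3/3$ and $3z^2+z^4\le1$. Now apply Theorem \ref{global}(b),(c) and transform the estimator back to the scale of $p$.

\textbf{(d)} Suppose that such an estimator exists. Since $\psi$ is finite on $\R$, (C1) and (\ref{dp}) show that $u$ is finite everywhere. For $\theta\ge1$ put $g(\theta)=(\psi(\theta)-u(\theta))/\theta\le2$. Inequality (\ref{dp}) with $\eps=1$ and $\theta'=2\theta$ reads
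$$g(2\theta)\ge g(\theta)+\frac{\kappa V(\theta)-\log2}{2\theta}.$$
The last term tends to $\kappa(1-\gamma)/2>0$. So $g(2^k)\to\infty$, a contradiction.
\end{proof}

\begin{remark}
By (a), the second expression in (\ref{three}) is the sharp bound for estimators that are efficient in the ordinary sense, and other estimators can go below it. The third expression corresponds to $\kappa=1$. By (c), for this weight every estimator satisfying (C1) has a weighted variance that fails to tend to zero at some points arbitrarily close to $\gamma$.
\end{remark}

\end{document}
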